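\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tr}{\mathcal{T}_{\mathrm{rec}}}
\newcommand{\Te}{\mathcal{T}_{\mathrm{esc}}}
\newcommand{\eps}{\varepsilon}

\title{Eliminating the Velocity Gives a Short Proof of\\ Metastability for Underdamped Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Underdamped Langevin dynamics (ULD) is a noisy momentum method for non-convex optimization. Gao, G\"urb\"uzbalaban and Zhu proved that it is metastable near a local minimum: with high probability, either the iterates leave a shrinking neighborhood of the minimum within a short recurrence time, or they remain close to it until an escape time that can be exponentially long. Their proof treats the diffusion first and transfers the result to the algorithm by a change of measure. We give an elementary proof in discrete time. An algebraic identity expresses each position through earlier positions and a Gaussian moving average. Convexity bounds the maximum of this average, and an induction finishes the proof. Our hypotheses are implied by the original ones, explicit constants included. The stepsize depends only on the extreme eigenvalues of the Hessian, the initial velocity is arbitrary, and dissipativity is not needed. We also give a short proof of the companion result for Langevin dynamics with a non-symmetric drift.
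\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^d}F(x),
\]
where $F$ is smooth but need not be convex. A typical example is the empirical risk of a fixed training sample. Langevin dynamics (LD) is gradient descent with stepsize $\eta>0$, perturbed at each step by Gaussian noise of covariance $2\eta\beta^{-1}I$. When the inverse temperature $\beta$ is large, its iterates spend long periods near local minima. Tzen, Liang and Raginsky \cite{TLR} quantified this metastability by a \emph{recurrence time} $\Tr$ and an \emph{escape time} $\Te$. Outside an event of small probability, a trajectory that follows a shrinking neighborhood of a local minimum $x_*$ up to $\Tr$ stays near $x_*$ up to $\Te$. Apart from a logarithm, their $\Tr$ is of order $1/m$, where $m$ is the least eigenvalue of $\nabla^2F(x_*)$.

Two variants of LD come from non-reversible diffusions. The first is \emph{underdamped Langevin dynamics} (ULD), in the discretization of \cite{CCBJ}. For a friction coefficient $\gamma>0$, set $\psi_0(t)=e^{-\gamma t}$ and $\psi_{j+1}(t)=\int_0^t\psi_j(s)\,ds$. The iteration is
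\begin{align}
V_{k+1}&=\psi_0(\eta)V_k-\psi_1(\eta)\nabla F(X_k)+\sqrt{2\gamma\beta^{-1}}\,\xi_{k+1},\label{eq:V}\\
X_{k+1}&=X_k+\psi_1(\eta)V_k-\psi_2(\eta)\nabla F(X_k)+\sqrt{2\gamma\beta^{-1}}\,\xi'_{k+1}.\label{eq:X}
\end{align}
The coordinate pairs $((\xi_k)_i,(\xi'_k)_i)$, $k\ge1$, $1\le i\le d$, are independent centered Gaussian vectors with covariance
\begin{equation}\label{eq:cov}
\int_0^\eta[\psi_0(t),\psi_1(t)]^T[\psi_0(t),\psi_1(t)]\,dt.
\end{equation}
The second variant, \emph{non-reversible Langevin dynamics} (NLD), modifies the drift by an anti-symmetric matrix $J$, as in \cite{HHS}. With independent standard Gaussian vectors $\xi_k$, it reads
\begin{equation}\label{eq:NLD}
X_{k+1}=X_k-\eta(I+J)\nabla F(X_k)+\sqrt{2\eta\beta^{-1}}\,\xi_k.
\end{equation}

The main theorem of Gao, G\"urb\"uzbalaban and Zhu \cite[Theorem~3]{GGZ} says that ULD with $\gamma=2\sqrt m$ is metastable with a recurrence time of order $1/\sqrt m$, up to logarithms. Their proof, the only one we know of, follows the plan of \cite{TLR}. It estimates the exponential of a non-symmetric $2d\times2d$ matrix and proves metastability of the diffusion with stopping times and martingales. It then passes to the algorithm through uniform moment bounds, Girsanov's theorem, Pinsker's inequality and an optimal coupling. Finally, it controls the diffusion between grid points.

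\textbf{Contributions.} We prove this theorem without any of those steps. The hypothesis and the conclusion concern only positions, so we eliminate the velocity. Factoring the resulting recursion gives the exact identity \eqref{eq:key}, which has the following consequence. If the iterates have spent the last $4/\sqrt m$ units of time within distance $\eps$ of $x_*$, then
\[
\|X_k-x_*\|\le\eps/2+\|N_k\|,
\]
where $N_k$ is a Gaussian moving average that does not depend on the trajectory. The iterates are therefore trapped for as long as $\|N_k\|\le\eps/2$. To bound $\max_k\|N_k\|$ we need only a variance computation, convexity and Markov's inequality.

The resulting Theorem~\ref{thm:U} contains \cite[Theorem~3]{GGZ} with its explicit constants, as we check in Appendix~\ref{sec:compare}. Theorem~\ref{thm:J} treats NLD by a separate short argument.

\textbf{Other related work.} Linearizing at $x_*$ and separating a Gaussian term from a quadratic remainder is the method of Berglund and Gentz \cite{BG}, used in both \cite{TLR} and \cite{GGZ}. We keep it. For NLD we also keep the blockwise use of Doob's inequality from \cite{TLR,GGZ}. Related tube estimates for contracting systems appear in \cite{LJC}.

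Elimination of the velocity is a known device. Bou-Rabee \cite{BR} uses it to write Strang splittings of the underdamped diffusion as noisy heavy-ball methods and to prove metastability near attracting cycles. Sharma \cite{Sharma} derives such recursions for further schemes. The use of conjugate characteristic roots for momentum methods goes back to Polyak \cite{Polyak}. Our identity \eqref{eq:key} is a damped, discrete analogue of the formula for $y(t+s)-2\cos(s\Omega)y(t)+y(t-s)$ behind Gautschi-type integrators \cite{HL}. Bounding the maximum of a smooth Gaussian process by its accumulated increments is in the spirit of Rice's method \cite{Rice}. The proofs below do not invoke any result of these papers.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\log_+t=\max\{\log t,0\}$. For sequences, $\|\cdot\|_p$ is the $\ell^p$ norm and $*$ is convolution. A bar denotes complex conjugation.

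\section{Main results}\label{sec:main}

Fix a local minimum $x_*$ of $F$ and let $H=\nabla^2F(x_*)$. We keep only the following part of the assumptions of \cite{GGZ}.

\begin{assumption}\label{ass}
The function $F$ is twice continuously differentiable, its Hessian is $L$-Lipschitz, and the eigenvalues of $H$ lie in $[m,M]$ with $m>0$.
\end{assumption}

By Taylor's formula,
\begin{equation}\label{eq:rho}
\nabla F(x_*+y)=Hy-\rho(y),\qquad\|\rho(y)\|\le\tfrac L2\|y\|^2.
\end{equation}
This bound will be used only for $\|y\|\le\eps$.

\subsection{Underdamped Langevin dynamics}

Take $\gamma=2\sqrt m$ and put
\[
h=\sqrt m\,\eta,\qquad q=\psi_0(\eta)=e^{-2h},\qquad a=\psi_2(\eta),\qquad b=\eta\psi_1(\eta)-\psi_2(\eta).
\]
Since $\psi_1$ is increasing and $0\le\psi_1(t)\le t$, we have $a,b\ge0$ and $a+b\le\eta^2$. Our first lemma factors the characteristic polynomial of the linearized algorithm.

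\begin{lemma}[Conjugate roots]\label{lem:roots}
Let $\eta\le\sqrt m/(30M)$ and $\lambda\in[m,M]$. There is $z\in\mathbb C$ such that
\[
w^2-(1+q-a\lambda)w+(q+b\lambda)=(w-z)(w-\bar z)
\]
as polynomials in $w$, with $|z|^2\le1-1.9h$ and $|1-z|\le\sqrt M\eta$. In particular, $|z|\le1-0.95h$.
\end{lemma}

We never divide by $z-\bar z$, so nearly equal roots need no special treatment.

\begin{theorem}\label{thm:U}
Let Assumption~\ref{ass} hold, and let $\gamma=2\sqrt m$, $\delta\in(0,1)$, $r,\T>0$ and $0<\eps\le m/(4L)$. Take any
\begin{equation}\label{eq:Trec}
\Tr\ge\frac{4+\log_+(r/\eps)}{\sqrt m},
\end{equation}
set $\Te=\Tr+\T$, and suppose that
\begin{equation}\label{eq:params}
\eta\le\frac{\sqrt m}{30M},\qquad
\beta\ge\frac{160}{m\eps^2}\left(\frac d2\log2+\log\frac{1+3\sqrt M\,\T}{\delta}\right).
\end{equation}
Then for every initial condition $(X_0,V_0)$, with probability at least $1-\delta$, the iterates \eqref{eq:V}--\eqref{eq:X} satisfy one or both of the following:
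\begin{enumerate}
\item[(1)] $\|X_k-x_*\|\ge\frac12\big(\eps+re^{-\sqrt mk\eta}\big)$ for some $1\le k\le\Tr/\eta$;
\item[(2)] $\|X_k-x_*\|\le\eps$ whenever $\Tr/\eta\le k\le\Te/\eta$.
\end{enumerate}
\end{theorem}

In \cite[Theorem~3]{GGZ}, the radius in (2) is $\eps+re^{-\sqrt mk\eta}$, and $\Tr$ is one particular value satisfying \eqref{eq:Trec}, defined through the Lambert function. That value carries an additional $\log(1/m)$ and depends on the gap between $m$ and the next eigenvalue of $H$. The admissible stepsize there depends on $\eps,\delta,d,\beta$ and tends to zero as $\T\to\infty$. The proof there also takes zero initial velocity.

\subsection{Non-reversible Langevin dynamics}

Let $A=(I+J)H$ and $\Lambda=(1+\|J\|)M$. As in \cite{GGZ}, the result is expressed through constants $C_J\ge1$ and $m_J>0$ for which
\begin{equation}\label{eq:CJ}
\|e^{-tA}\|\le C_Je^{-m_Jt}\qquad(t\ge0).
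\end{equation}

\begin{theorem}\label{thm:J}
Let Assumption~\ref{ass} and \eqref{eq:CJ} hold. Let $\delta\in(0,1)$, $r,\T>0$ and $\|X_0-x_*\|\le r$. Suppose that
\[
0<\eps\le\min\left\{\frac{m_J}{4C_J(1+\|J\|)L},\,8rC_J\right\},\qquad\eta\le\frac{m_J}{2\Lambda^2},
\]
\[
\beta\ge\frac{96C_J^2}{m_J\eps^2}\left(\frac d2\log2+\log\frac{1+4\Lambda\T}{\delta}\right).
\]
Set $\Tr=\frac2{m_J}\log\frac{8rC_J}{\eps}$ and $\Te=\Tr+\T$. Then, with probability at least $1-\delta$, the iterates \eqref{eq:NLD} satisfy (1) or (2) of Theorem~\ref{thm:U}, with $m_J$ in place of $\sqrt m$.
\end{theorem}

This gives \cite[Theorem~4]{GGZ} after correcting what we take to be a misprint in its recurrence time; see Appendix~\ref{sec:compare}.

\section{Conclusion}

Metastability of ULD can be read off the recursion for its positions. Once the iterates have stayed near a local minimum for a time $4/\sqrt m$, they can leave only if an explicit Gaussian moving average becomes large. Because no comparison with the diffusion is made, the argument needs no global moment bounds, and one stepsize serves for all time horizons.

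\appendix

\section{Proof of results in Section~\ref{sec:main}}

Throughout, let
\[
Y_k=X_k-x_*,\qquad k_0=\lfloor\Tr/\eta\rfloor+1,\qquad k_1=\lfloor\Te/\eta\rfloor,
\]
so that $(k_1-k_0)\eta\le\T$. If $G$ is a centered Gaussian vector in $\R^d$ with covariance at most $vI$, then integration in an eigenbasis of the covariance gives
\begin{equation}\label{eq:gauss}
\E\,\Phi_v(G)\le2^{d/2},\qquad\text{where }\Phi_v(y)=\exp\big(\|y\|^2/(4v)\big).
\end{equation}
The function $\Phi_v$ is positive and convex.

\subsection{Proof of Lemma~\ref{lem:roots}}

The stepsize condition gives
\begin{equation}\label{eq:h}
h^2\le M\eta^2\le h/30,\qquad\text{and hence}\qquad h\le1/30.
\end{equation}
Write the polynomial as $p(w)=w^2-\tau w+D$. Then $\tau>0$ because $a\lambda\le M\eta^2<1$, and
\[
q\le D\le1-2h+2h^2+M\eta^2\le1-1.9h.
\]
By the Cauchy--Schwarz inequality,
\[
1-\tau+D=(a+b)\lambda\ge m\eta\int_0^\eta e^{-2\sqrt mt}dt
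\ge\Big(\sqrt m\int_0^\eta e^{-\sqrt mt}dt\Big)^2=(1-\sqrt q)^2\ge(1-\sqrt D)^2.
\]
Thus $0<\tau\le2\sqrt D$, and the roots are conjugate numbers $z,\bar z$, possibly equal. Finally, $|z|^2=D$ and $|1-z|^2=p(1)=(a+b)\lambda\le M\eta^2$.\qed

\subsection{Proof of Theorem~\ref{thm:U}}

We first eliminate the velocity. Since $\psi_0=1-\gamma\psi_1$,
\begin{equation}\label{eq:psi}
\psi_1(\eta)\psi_0(t)-q\psi_1(t)=\psi_1(\eta)-\psi_1(t).
\end{equation}
Integrating over $[0,\eta]$ gives $\psi_1(\eta)^2-qa=b$. Now compute $(X_k-X_{k-1})-q(X_{k-1}-X_{k-2})$ from \eqref{eq:X}, and substitute $V_{k-1}-qV_{k-2}$ from \eqref{eq:V}. For $k\ge2$ the result is
\[
Y_k-(1+q)Y_{k-1}+qY_{k-2}=-a\nabla F(X_{k-1})-b\nabla F(X_{k-2})+\zeta_k,
\]
where
\[
\zeta_k=\sqrt{2\gamma\beta^{-1}}\,\big(\xi'_k+\psi_1(\eta)\xi_{k-1}-q\xi'_{k-1}\big).
\]

The law of the noise is invariant under orthogonal changes of coordinates, so we may assume that $H$ is diagonal. Let $Z$ be the diagonal matrix obtained by replacing each eigenvalue $\lambda$ by the root $z$ of Lemma~\ref{lem:roots}. With the shift $(SY)_k=Y_{k-1}$ and \eqref{eq:rho}, the recursion becomes
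\[
(I-ZS)(I-\bar ZS)Y=R+\zeta,\qquad R_k=a\rho(Y_{k-1})+b\rho(Y_{k-2}).
\]
Set $n=\lfloor2/h\rfloor$ and apply $\sum_{i=0}^{n-1}(ZS)^i\sum_{j=0}^{n-1}(\bar ZS)^j$ to both sides. The left side telescopes to $(I-Z^nS^n)(I-\bar Z^nS^n)Y$. Hence, for $k\ge2n$,
\begin{equation}\label{eq:key}
Y_k=(Z^n+\bar Z^n)Y_{k-n}-Z^n\bar Z^nY_{k-2n}+\sum_{i,j=0}^{n-1}Z^i\bar Z^jR_{k-i-j}+N_k,
\end{equation}
where
\[
N_k=\sum_{i,j=0}^{n-1}Z^i\bar Z^j\zeta_{k-i-j}.
\]
Since $2n\eta\le4/\sqrt m$, condition \eqref{eq:Trec} gives
\begin{equation}\label{eq:window}
\sqrt m\,(k_0-2n)\eta>\log_+(r/\eps)\ge0.
\end{equation}
In particular, \eqref{eq:key} holds for all $k\ge k_0$. The only probabilistic input is the next proposition, proved in Section~\ref{sec:noise}.

\begin{proposition}\label{prop:noise}
With probability at least $1-\delta$, we have $\|N_k\|\le\eps/2$ for all $k_0\le k\le k_1$.
\end{proposition}

\subsubsection{Completing the proof of Theorem~\ref{thm:U}}

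Suppose that the event in Proposition~\ref{prop:noise} occurs and that (1) fails. For $k_0-2n\le k<k_0$, \eqref{eq:window} gives $k\ge1$ and $re^{-\sqrt mk\eta}\le\eps$, so $\|Y_k\|\le\eps$.

We extend this bound by induction. Let $k_0\le k\le k_1$, and assume that $Y_{k-2n},\dots,Y_{k-1}$ have norm at most $\eps$. Then every $R_{k-i-j}$ in \eqref{eq:key} has norm at most $\eta^2L\eps^2/2$. Moreover, $\|Z\|\le1-0.95h$ and $\|Z\|^n\le e^{-0.95(2-h)}<0.16$. Using $h^2=m\eta^2$ and $L\eps\le m/4$, we obtain
\[
\|Y_k\|\le(2\cdot0.16+0.16^2)\,\eps+\frac{\eta^2L\eps^2}{2(0.95h)^2}+\frac\eps2
\le(0.35+0.14+0.5)\,\eps<\eps.
\]
Thus $\|Y_k\|\le\eps$ for all $k_0-2n\le k\le k_1$, which implies (2).\qed

\subsubsection{Proof of Proposition~\ref{prop:noise}}\label{sec:noise}

We may assume that $k_1\ge k_0$. A union bound over $k$ would add $\log(1/\eta)$ to the condition on $\beta$. We avoid this loss by using that the increments of $N_k$ are of order $\eta$.

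Let $(c_j)$ be real, finitely supported and zero for $j<2$. By \eqref{eq:cov}, \eqref{eq:psi} and the triangle inequality in $\ell^2$, each coordinate of $\sum_jc_j\zeta_j$ has variance
\begin{equation}\label{eq:var}
\frac{2\gamma}\beta\int_0^\eta\sum_j\Big(\psi_1(t)\,c_j+\big(\psi_1(\eta)-\psi_1(t)\big)c_{j+1}\Big)^2dt
\le\frac{2\gamma\eta^3}\beta\|c\|_2^2.
\end{equation}
Fix a coordinate, with root $z$. Let $g_i=z^i$ for $0\le i<n$ and $g_i=0$ otherwise. In this coordinate $N_k=\sum_j(g*\bar g)_j\zeta_{k-j}$, and the sequence $g*\bar g$ is real. By \eqref{eq:var} and $\|g*\bar g\|_2\le\|g\|_1\|g\|_2$, its variance is at most
\[
s^2:=\frac{2\gamma\eta^3}{\beta}\cdot\frac1{(0.95h)^2}\cdot\frac1{1.9h}\le\frac{2.5}{\beta m}.
\]
For $N_k-N_{k-1}$, the first factor $g$ is replaced by $g'_i=g_i-g_{i-1}$, and
\[
\|g'\|_1\le2+\frac{|1-z|}{1-|z|}\le\frac{\omega}{0.95h},\qquad\text{where }\omega:=3\sqrt M\eta.
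\]
So each coordinate of $N_k-N_{k-1}$ has standard deviation at most $\omega s$. Note that $\omega\le1$ by \eqref{eq:h}.

For $k>k_0$, put $\tilde N_k=N_{k-1}+\omega^{-1}(N_k-N_{k-1})$. Both $N_{k_0}$ and $\tilde N_k$ have independent centered Gaussian coordinates of variance at most $4s^2\le v:=10/(\beta m)$. Since $N_k=(1-\omega)N_{k-1}+\omega\tilde N_k$, convexity and positivity give $\Phi_v(N_k)\le\Phi_v(N_{k-1})+\omega\Phi_v(\tilde N_k)$. Therefore
\[
\max_{k_0\le k\le k_1}\Phi_v(N_k)\le\Phi_v(N_{k_0})+\omega\sum_{k=k_0+1}^{k_1}\Phi_v(\tilde N_k).
\]
By \eqref{eq:gauss}, Markov's inequality and \eqref{eq:params},
\[
\mathbb P\Big(\max_{k_0\le k\le k_1}\|N_k\|>\frac\eps2\Big)
\le(1+3\sqrt M\,\T)\,2^{d/2}e^{-\beta m\eps^2/160}\le\delta.
\]
This proves the proposition, and with it Theorem~\ref{thm:U}.\qed

\subsection{Proof of Theorem~\ref{thm:J}}

For all $t\ge0$ we have $1\le\|e^{tA}\|\|e^{-tA}\|\le C_Je^{(\Lambda-m_J)t}$. Hence $m_J\le\Lambda$ and $m_J\eta\le\Lambda\eta\le1/2$. Let $P=I-\eta A$. The matrix $e^{\eta A}P=I-\sum_{i\ge2}\frac{i-1}{i!}(\eta A)^i$ has norm at most $1+\eta^2\Lambda^2\le e^{m_J\eta/2}$. Writing $P^j=e^{-j\eta A}(e^{\eta A}P)^j$ and using $\eta\sum_{j\ge0}e^{-cj\eta}\le\eta+1/c$, we get
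\begin{equation}\label{eq:P}
\|P^j\|\le C_Je^{-m_Jj\eta/2},\qquad
\eta\sum_{j\ge0}\|P^j\|\le\frac{5C_J}{2m_J},\qquad
\eta\sum_{j\ge0}\|P^j\|^2\le\frac{3C_J^2}{2m_J}.
\end{equation}
Let $k_*\ge0$ be the first integer with $re^{-m_Jk_*\eta}\le\eps$. If $r\le\eps$, then $k_*=0$. Otherwise $m_Jk_*\eta\le\log(r/\eps)+1/2$. In both cases $k_*<k_0$. For $k\ge k_0$,
\begin{equation}\label{eq:duhamel}
Y_k=P^{k-k_*}Y_{k_*}+\eta\sum_{i=k_*}^{k-1}P^{k-1-i}(I+J)\rho(Y_i)+N_k,
\end{equation}
where now $N_k=\sqrt{2\eta\beta^{-1}}\sum_{i=k_*}^{k-1}P^{k-1-i}\xi_i$. By \eqref{eq:P}, the covariance of $N_k$ is at most $vI$ with $v=3C_J^2/(m_J\beta)$.

Split the integers in $[k_0,k_1]$ into at most $1+4\Lambda\T$ consecutive blocks of diameter at most $1/(4\Lambda\eta)$. On a block with last index $l$, the sequence $P^{l-k}N_k$ is a martingale ending at $N_l$, and
\[
\|P^{k-l}\|\le(1-\Lambda\eta)^{k-l}\le4^{\Lambda\eta(l-k)}\le\sqrt2.
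\]
Apply Doob's maximal inequality to $\Phi_v(P^{l-k}N_k)$ and use \eqref{eq:gauss}. The probability that $\|N_k\|>\eps/2$ somewhere on the block is at most $2^{d/2}e^{-\eps^2/(32v)}$. So, with probability at least $1-\delta$, we have $\|N_k\|\le\eps/2$ for all $k_0\le k\le k_1$.

Suppose that this event occurs and that (1) fails. Then $\|Y_k\|\le\eps$ for $k_*\le k<k_0$. Also $e^{m_Jk_*\eta/2}\|Y_{k_*}\|\le4r/3$, since the left side is at most $r$ if $r\le\eps$ and at most $e^{1/4}\sqrt{r\eps}$ otherwise. For $k\ge k_0$, the first term in \eqref{eq:duhamel} therefore has norm at most $\frac43rC_Je^{-m_J\Tr/2}=\eps/6$. If $\|Y_i\|\le\eps$ for $k_*\le i<k$, the second term has norm at most
\[
\frac{5C_J}{2m_J}(1+\|J\|)\frac{L\eps^2}2\le\frac\eps3.
\]
By induction, $\|Y_k\|\le\eps/6+\eps/3+\eps/2=\eps$ up to $k_1$, which gives (2).\qed

\section{Recovering the original statements}\label{sec:compare}

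This appendix only compares hypotheses. It is not used in the proofs above.

\subsection{Underdamped Langevin dynamics}

Theorem~3 of \cite{GGZ} is stated in $\mathcal O$-notation, and its proof supplies explicit thresholds. We check that these imply the hypotheses of Theorem~\ref{thm:U}. Of the spectral constant $C_H$ of that paper we need only $C_H\ge0$. Put
\[
\kappa^2=C_H+2+(m+1)^2,\qquad x=(C_H+2)m,\qquad\nu^2=x+(m+1)^2.
\]
In the notation of \cite{GGZ}, the conditions imposed there include
\begin{gather*}
\eps<\overline\eps_1^U=\frac{\kappa r}\nu,\qquad
\eps<\overline\eps_3^U\le\frac m{4L(m+1)},\qquad
\eta\le\overline\eta_4^U\le\frac{\gamma\lambda}{2\hat K_1},\\
\beta\ge\underline\beta_1^U\ge\frac{256}{m\eps^2}\left(d\log2+\log\frac{3+6\sqrt{M^2+1}\,\T}{\delta}\right).
\end{gather*}
The constants in $\overline\eta_4^U$ satisfy $\lambda\le1/8$ and $\hat K_1\ge4Q_1\ge10M$ by their definitions, so $\eta\le\sqrt m/(80M)$. Hence $\eps\le m/(4L)$ and \eqref{eq:params} hold.

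It remains to check \eqref{eq:Trec}. The recurrence time of \cite{GGZ} is $u/\sqrt m$, where $u\ge1$ solves
\[
ue^{-u}=\frac{\eps^2\sqrt m}{8r^2\kappa}.
\]
The right side is at most $\frac1{16}\min\{1,\eps/r\}$. For $\eps\le r$, this follows from $\kappa\ge m+1\ge2\sqrt m$. For $\eps>r$, it follows from $\eps/r<\kappa/\nu$ and
\[
\nu^4-4m\kappa^2=(x-1)^2+2m(2x-m)+2xm^2+m^4\ge0.
\]
Since $te^{-t}$ decreases on $[1,\infty)$ and $4e^{-4}>1/16$, we get $u>4$. Then $e^{-u}\le\frac1{64}\min\{1,\eps/r\}$, and $64>e^4$ gives $u\ge4+\log_+(r/\eps)$. So Theorem~\ref{thm:U} implies \cite[Theorem~3]{GGZ} on its whole range of parameters.

\subsection{Non-reversible Langevin dynamics}

The recurrence time in \cite[Theorem~4]{GGZ} is printed with $\log(8r/(C_J\eps))$. When $C_J>1$, this is negative on part of the range $\eps<8rC_J$ used in the proof. The application to population risk in the same paper uses $\log(8rC_J/\eps)$, and we have adopted that version.

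The thresholds $\overline\eps_1^J$, $\overline\eps_2^J$ and $\underline\beta_1^J$ of \cite{GGZ} imply our conditions on $\eps$ and $\beta$ term by term. For the stepsize we compare orders only. With $\|J\|$, $M$ and $L$ treated as constants, as they are there, our condition reads $\eta=\mathcal O(m_J)$. It follows from the conditions $\eta=\mathcal O(\eps)$ and $\eps=\mathcal O(m_J/C_J)$ of that theorem.

\end{document}
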